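# On the Number of Observation Nodes in Nested Canalyzing Boolean Networks with Bounded Outdegree

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean network (BN) is observable if the time series of its observation nodes determines its initial state. For BNs with $n$ nodes whose update rules are nested canalyzing (NC) functions of $K$ inputs, Sun, Ching and Akutsu showed that the best case number of observation nodes lies between $\Omega(n/4^K)$ and $\lceil n/K\rceil$. We determine this number up to an absolute constant factor for every outdegree bound $D$ in an exponentially wide range.

First, we prove that if a BN consisting of NC functions is observable with $m$ observation nodes, then fixing at most $41m$ suitable variables turns every update rule into a constant or a literal. Hence $m\ge n/(41D)$ if all indegrees are at least 2 and all outdegrees are at most $D$. In particular, $n/K$ is optimal up to a constant factor when all indegrees and outdegrees equal $K$. Then we give a matching construction: the best case number is $\Theta(n/D)$ for $K\ge3$, $K\le D\le F_{K+2}$ and $n\ge\max\{D,K^2\}$, where $F_j$ is the $j$-th Fibonacci number. Finally, we show that no lower bound of order $n/D$ holds for general canalyzing functions or for arbitrary output functions. The range $D>F_{K+2}$ remains open.

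**Keywords:** Boolean networks, observability, nested canalyzing functions, outdegree, entropy.

## 1 Introduction

In a Boolean network (BN) [1], each gene is represented by a binary variable, which is updated by a Boolean function of its input nodes. A function is canalyzing if one value of one input forces its output. It is nested canalyzing (NC) if, whenever that input takes the other value, the remaining function is again of this kind. Many regulatory rules collected from experiments are NC [2, 3]. A BN in which every rule is an NC function of $K$ inputs is called a $K$-NC-BN.

A BN is observable if its initial state can be recovered by watching a set of observation nodes over time. Weiss and Margaliot [4] gave an algorithm for finding a smallest such set in a given conjunctive BN. Sun, Ching and Akutsu [5] asked instead how small the number $m$ of observation nodes can be within a whole class of BNs with $n$ nodes. In their terminology, a *general lower bound* holds for every BN in the class, and a *best case upper bound* is attained by some BN in the class.

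For $K$-NC-BNs with $K>2$, they obtained the best case upper bound $\lceil n/K\rceil$ [5, Theorem 4] and the general lower bound $(1-\beta_K)n$ [5, Proposition 11]. Here $\beta_K$ is the binary entropy of $\frac12-2^{-K}$, so that $1-\beta_K=\Theta(4^{-K})$. They singled out this gap as an open problem. The same authors later studied control nodes in BNs whose indegrees and outdegrees all equal $K$ [6]. They also showed that one observation node can suffice for linear threshold functions, a class containing the NC functions [7].

In this paper, we take into account the maximum outdegree $D$, that is, the largest number of nodes regulated by a single node. We show that the best case number of observation nodes has order $n/D$, from the smallest possible value $D=K$ up to the Fibonacci number $F_{K+2}=\Theta\big((\frac{1+\sqrt5}{2})^K\big)$. Table 1 lists the results.

**Table 1.** Summary of results. All outdegrees are at most $D$.

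| | Type | Observation nodes | Characteristic |
|---|---|---|---|
| [5] | $K$-NC-BNs | $(1-\beta_K)n$ | General lower bound |
| [5] | $K$-NC-BNs, $D=K>2$, $K\mid n$ | $n/K$ | Best case upper bound |
| Corollary 1 | NC functions, all indegrees $\ge2$ | $n/(41D)$ | General lower bound |
| Theorem 2 | $K$-NC-BNs, $2\le K<D\le F_{K+2}$, $D\mid n$ | $n/D+1$ | Best case upper bound |
| Theorem 3 | $K$-NC-BNs, $3\le K\le D\le F_{K+2}$, $n\ge\max\{D,K^2\}$ | $\Theta(n/D)$ | Best case, tight up to a constant factor |
| Proposition 1 | Canalyzing functions of $K$ inputs, $6\mid K$, $D=K+2$, infinitely many $n$ | $9n/K^2+1$ | Best case upper bound |

First, we prove a structural result (Theorem 1). In any observable BN consisting of NC functions, all rules can be reduced to constants and literals by fixing at most $41m$ variables. Thus few observation nodes suffice only if a few hubs directly regulate all nodes with two or more inputs. For $D=K$, this raises the general lower bound from $\Omega(n/4^K)$ to $n/(41K)$.

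The proof combines two known ideas. One is the entropy inequality used in [5, 8]. The other is gate elimination from circuit complexity, in which variables are fixed so as to decrease a weighted measure (see, e.g., [9]). The new step is to show that if no short partial assignment decreases our measure sufficiently, then the entropy inequality fails on a suitable subcube.

Second, we construct $K$-NC-BNs that attain the lower bound up to a constant factor (Theorems 2 and 3). As in [5], the dynamics is a cyclic shift in which some zeros are overwritten by ones. The difference is that we use the overwritten positions recursively to store information about further positions.

Last, we show that the lower bound needs both nestedness and a restriction on the outputs (Proposition 1). The same example shows that it cannot be obtained from the three general lower bounds of [5].

## 2 Preliminaries

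We write $[a,b]=\{a,a+1,\ldots,b\}$ and let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$. We consider synchronous BNs
$$
x_i(t+1)=f_i(\mathbf x(t)),\quad i\in[1,n],\qquad\qquad y_j(t)=x_{\phi(j)}(t),\quad j\in[1,m].
$$
The *inputs* of a function are the variables on which it actually depends. The *indegree* of $x_i$ is the number of inputs of $f_i$. Its *outdegree* is the number of indices $j$ such that $x_i$ is an input of $f_j$.

**Definition 1.** The BN is *observable* with the $m$ observation nodes $x_{\phi(1)},\ldots,x_{\phi(m)}$ if, for some $T$, the sequence $\mathbf y(0),\ldots,\mathbf y(T)$ determines $\mathbf x(0)$.

**Definition 2.** A function is *NC* if, for some $k\ge1$, distinct variables $w_1,\ldots,w_k$ and bits $c_j,b_j$, it is computed by the list of rules
$$
\text{if }w_1=c_1\text{ then }b_1,\quad\ldots,\quad\text{else if }w_k=c_k\text{ then }b_k,\quad\text{else }\overline{b_k}. \tag{1}
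$$

This agrees with the definition by nested ANDs and ORs used in [5] (see [10]). Literals are NC, and negating inputs or the output preserves the NC property. Replacing $(c_k,b_k)$ by $(\overline{c_k},\overline{b_k})$ does not change the function, so we may always assume $c_k=1$.

For a partial assignment $\sigma$, let $|\sigma|$ be the number of variables it fixes and let $f|_\sigma$ be the restricted function. Fixing a variable in (1) either deletes a rule or truncates the list. Hence every restriction of an NC function is NC or constant.

Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$. If $N$ independent uniform bits are mapped injectively to bits $Y_1,\ldots,Y_l$, then subadditivity of entropy gives
$$
N\le\sum_{i=1}^{l}H(\Pr[Y_i=0]). \tag{2}
$$

The next notion is used for both the lower and the upper bounds.

**Definition 3.** An *encoder* on a set $U$ of variables consists of

- a *main function* $u\vee g_u$ for each $u\in U$, where $g_u$ does not depend on $u$, and
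- a finite list of nonconstant *check functions*,

such that the values of all these functions together determine the values of all variables. It is an *NC encoder* if every check function is NC and every $g_u$ is NC or constant.

Thus the main functions copy the input except that some zeros become ones, and the check functions allow these changes to be undone.

**Example 1.** Consider the main functions
$$
x_1\vee(\overline{x_2}\wedge\overline{x_4}),\qquad x_2\vee(x_1\wedge\overline{x_3}),\qquad x_3\vee(x_1\wedge x_2),\qquad x_4\vee(\overline{x_1}\wedge\overline{x_2})
$$
and the check function $\overline{x_1}\vee(x_2\wedge\overline{x_3})$. Table 2 shows that they form an NC encoder.

**Table 2.** The encoder in Example 1. Each $*$ is a bit that is copied unchanged.

| $x_1x_2x_3x_4$ | Main functions | Check function |
|---|---|---|
| $00{*}0$ | $10{*}1$ | 1 |
| $00{*}1$ | $00{*}1$ | 1 |
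| $01{*}{*}$ | $01{*}{*}$ | 1 |
| $100{*}$ | $110{*}$ | 0 |
| $101{*}$ | $101{*}$ | 0 |
| $110{*}$ | $111{*}$ | 1 |
| $111{*}$ | $111{*}$ | 0 |

Restricting an NC encoder $E$ by $\sigma$ gives an NC encoder $E|_\sigma$ on the unfixed variables. Its main functions are $u\vee g_u|_\sigma$. Its check functions are the nonconstant functions among the following:

- $a|_\sigma$, for each check function $a$ of $E$;
- $g_w|_\sigma$, for each variable $w$ that $\sigma$ sets to 0.

We call those of the second kind *new*. Injectivity is preserved because only constant functions have been discarded.

## 3 Boolean networks consisting of nested canalyzing functions

### 3.1 General lower bound

Our main result places no condition on the indegrees or the outdegrees.

**Theorem 1.** *Suppose that a BN consisting of NC functions is observable with $m$ observation nodes. Then there is a partial assignment $\sigma$ with $|\sigma|\le41m$ such that every $f_i|_\sigma$ is a constant or a literal.*

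A function with at least two inputs can become a constant or a literal only if one of its inputs is fixed. This gives the following bound.

**Corollary 1.** *Under the assumptions of Theorem 1, some set of at most $41m$ nodes contains an input node of every node of indegree at least 2. In particular, if all indegrees are at least 2 and all outdegrees are at most $D$, then*
$$
m\ge\frac{n}{41D}.
$$

To prove Theorem 1, we eliminate the check functions of an NC encoder. For a check function $a$, let $Z(a)$ be the set of variables $w$ such that setting $w=0$ makes $a$ constant. All variables in $Z(a)$ force the same constant, since they can be set to 0 simultaneously.

We call $a$ *wide* if $|Z(a)|\ge8$. A wide check function has weight 10, and any other check function has weight 17. Let $\Phi(E)$ be the total weight of the check functions of $E$.

**Lemma 1.** *If an NC encoder $E$ has at least one check function, then there is a nonempty partial assignment $\sigma$ such that $\Phi(E|_\sigma)\le\Phi(E)-|\sigma|$.*

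*Proof.* Let $\Delta(\sigma)=\Phi(E)-\Phi(E|_\sigma)$, and suppose to the contrary that
$$
\Delta(\sigma)<|\sigma|\quad\text{for every nonempty }\sigma. \tag{3}
$$
We estimate $\Delta(\sigma)$ using three observations.

- A check function that becomes constant loses its whole weight, which is at least 10.
- A surviving check function $a$ gains at most 7. It gains only if $\sigma$ sets some variable of $Z(a)$ to 1, because otherwise $Z(a)\subseteq Z(a|_\sigma)$.
- A variable set to 0 creates at most one new check function, of weight at most 17. A variable set to 1 creates none.

**Claim 1:** The sets $Z(a)$ are pairwise disjoint.

**Proof of Claim 1:** If $w$ lies in two of them, then setting $w=0$ gives $\Delta\ge10+10-17=3$, contradicting (3).

**Claim 2:** Every check function is wide.

**Proof of Claim 2:** Suppose that $a$ is not wide, and write it in the form (1) with $c_k=1$. Let $j$ be the first index such that $c_j=1$ or $w_j\in Z(a')$ for another check function $a'$. For $i<j$, we have $c_i=0$, and setting $w_i=1$ increases the weight of no other check function.

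First suppose that some value occurs at least eight times among $b_1,\ldots,b_{j-1}$. Take the shortest initial segment of the list in which some output value $b$ occurs eight times. Let $\sigma$ set to 1 the variables of this segment whose output is $\overline b$, so that $|\sigma|\le7$. After $\sigma$, setting any of the other eight variables of the segment to 0 forces the output $b$. Thus $a|_\sigma$ is wide or constant, and $\sigma$ is nonempty because $a$ is not wide. Hence $\Delta(\sigma)\ge7\ge|\sigma|$, contradicting (3).

Otherwise, let $\sigma$ set $w_j=c_j$, and set $w_i=1$ for all $i<j$ with $b_i\ne b_j$. Then $|\sigma|\le8$ and $a|_\sigma$ is the constant $b_j$.

- If $c_j=1$, no new check function arises, and by Claim 1 at most one other check function gains weight. Hence $\Delta(\sigma)\ge17-7=10$.
- If $c_j=0$, then $a'$ also becomes constant. Hence $\Delta(\sigma)\ge17+10-17=10$.

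Both cases contradict (3), which proves Claim 2.

For each check function $a$, choose $B_a\subseteq Z(a)$ with $|B_a|=8$. Setting all variables of $B_a$ to 0 must create a new check function, since otherwise $\Delta\ge10>8$. So we can choose $u_a\in B_a$ such that $h_a:=g_{u_a}$ remains nonconstant when all of $B_a$ is set to 0. Let $P_a$ be the set of variables $w$ such that fixing $w$ alone, to a suitable value, makes $h_a$ identically 0. Note that $u_a\notin P_a$.

**Claim 3:** For every $w\in P_a$, the suitable value is 0. Moreover, all the sets $B_a$ and $P_a$ are pairwise disjoint.

**Proof of Claim 3:** Suppose that $w=1$ makes $h_a$ identically 0, and set $u_a=0$ and $w=1$. Then $a$ becomes constant, no new check function arises, and at most one check function gains weight. Hence $\Delta\ge10-7>2$, contradicting (3).

The sets $B_a$ are disjoint by Claim 1, and $P_a\cap B_a=\emptyset$ by the choice of $u_a$. Now let $a'$ be another check function. If $w\in P_a\cap B_{a'}$, set $u_a=w=0$. If $w\in P_a\cap P_{a'}$, set $u_a=u_{a'}=w=0$. In either case both $a$ and $a'$ become constant, and only $w$ can create a new check function. Hence $\Delta\ge10+10-17=3$, contradicting (3). This proves Claim 3.

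We now find a subcube on which (2) fails. Let $r\ge1$ be the number of check functions. By Claim 3,
$$
h_a=\Big(\bigwedge_{w\in P_a}w\Big)\wedge h'_a,
$$
where $h'_a$ is obtained from $h_a$ by setting all of $P_a$ to 1. The function $h'_a$ is either the constant 1 or NC. In the latter case, let $v_a\notin P_a$ be the variable tested in its first rule. This rule has output 1, since output 0 would put $v_a$ in $P_a$. Let $W$ be the set of all these variables $v_a$, so that $|W|\le r$.

Fix every variable of $(\bigcup_aP_a)\setminus W$ to 1, and let the remaining $N$ variables be independent and uniform. The variables in $W$ and in the sets $B_a$ all remain random. We have $h_a=1$ whenever all variables of $P_a\cap W$ equal 1 and the first rule of $h'_a$, if any, applies. Therefore
$$
p_a:=\Pr[h_a=1]\ge2^{-1-|P_a\cap W|}.
$$
Since the sets $P_a$ are disjoint, $\sum_a|P_a\cap W|\le r$. By convexity, the average of the $p_a$ is at least $1/4$.

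The terms on the right side of (2) are bounded as follows.

- The main function of a fixed variable is the constant 1 and contributes 0.
- The main function $u_a\vee h_a$ equals 0 with probability $(1-p_a)/2$, because $h_a$ does not depend on $u_a$. The average of these probabilities is at most $3/8$. Since $H$ is concave and increasing on $[0,\frac12]$, these $r$ functions contribute at most $rH(3/8)$.
- The other $N-r$ main functions contribute at most $N-r$.
- A check function $a$ takes its forced value unless all eight variables of $B_a$ equal 1. It contributes at most $H(1/256)$.

As $H(3/8)<0.955$ and $H(1/256)<0.037$, inequality (2) gives
$$
N\le N-r+0.992\,r<N,
$$
a contradiction. ∎

*Proof of Theorem 1.* Two initial states with the same successor and the same $\mathbf y(0)$ have the same output sequence. Hence the list
$$
f_1,\ldots,f_n,\ x_{\phi(1)},\ldots,x_{\phi(m)}
$$
defines an injective map on $\{0,1\}^n$, and it remains injective when variables are fixed. Define its *excess* $s$ as the number of nonconstant functions minus the number of unfixed variables. Initially $s=m$, and injectivity implies $s\ge0$ at all times.

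First, as long as fixing a single variable can make two of the nonconstant functions constant, we fix it in this way. Each step lowers $s$ by at least 1. So the process stops after some number $k\le m$ of steps, with $s\le m-k$.

Next, let each remaining nonconstant function *select* the test $w_1=c_1$ in its first rule. No test is selected twice, since the process has stopped. For $j=0,1,2$, let $t_j$ be the number of unfixed variables that occur in exactly $j$ selected tests. Then $s=t_2-t_0$.

If two functions select $w=0$ and $w=1$, then on every input at least one of them takes the output of its first rule. So this pair takes at most three joint values, and injectivity gives
$$
2^{t_0+t_1+t_2}\le2^{t_1}3^{t_2}.
$$
Substituting $t_0=t_2-s$, we obtain
$$
t_2\le\frac{s}{2-\log_23}\le2.41\,s.
$$

We now turn the list into an NC encoder. For each variable $u$ occurring in a selected test, designate one function that selected such a test. Negating variables and outputs where necessary, we may assume that this function has the form $u\vee g_u$. For each other unfixed variable $u$, add the function $u$ to the list, with $g_u=0$. The $t_2$ undesignated functions serve as check functions.

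Apply Lemma 1 repeatedly until no check function remains. Since $\Phi$ is nonnegative and is initially at most $17t_2$, this fixes at most $17t_2\le41s$ variables. In total, at most $k+41(m-k)\le41m$ variables have been fixed.

The remaining main functions define an injective map from a cube to itself, hence a permutation. This permutation never changes a 1 to a 0. The total number of ones over all inputs equals that over all outputs, so it is the identity. Thus every remaining main function is a single variable, and all other functions of the list have become constant. Undoing the negations completes the proof. ∎

**Remark 1.** Since $H(p)\ge4p(1-p)$, we have $1-\beta_K\le4^{1-K}$. Thus Corollary 1 improves the general lower bound of [5] whenever $41D<4^{K-1}$. For $D=K$, this holds for all $K\ge5$.

### 3.2 Best case upper bound

We first show that every encoder yields an observable BN.

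**Lemma 2.** *Given an encoder on $x_1,\ldots,x_N$ with check functions $a_1,\ldots,a_r$, consider the BN*
$$
x_i(t+1)=x_{i+1}(t)\vee g_{x_{i+1}}(\mathbf x(t)),\qquad i\in[1,N], \tag{4}
$$
*where $x_{N+1}=x_1$.*

*(i) The values of $x_1(t),a_1(\mathbf x(t)),\ldots,a_r(\mathbf x(t))$ over a sufficiently long finite interval starting at $t=0$ determine $\mathbf x(0)$.*

*(ii) If we add $r$ nodes with the rules $z_j(t+1)=a_j(\mathbf x(t))$, then the resulting BN is observable with the $r+1$ observation nodes $x_1,z_1,\ldots,z_r$.*

*Proof.* The number of ones in $\mathbf x(t)$ never decreases. Hence there is a time $T$ after which it is constant, for every initial state. From then on, (4) acts as the cyclic shift, so
$$
\mathbf x(T)=[x_1(T),x_1(T+1),\ldots,x_1(T+N-1)].
$$
By Definition 3, $\mathbf x(t+1)$ and the values $a_j(\mathbf x(t))$ determine $\mathbf x(t)$. Going backward from $T$ proves (i). For (ii), the added nodes report the check values one step later, and their own initial states are observed directly. ∎

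Next we construct large encoders with only one check function.

**Lemma 3.** *For every $K\ge2$ and every $N\in[K,F_{K+2}-1]$, there is an NC encoder on $N$ variables with one check function in which all $N+1$ functions have exactly $K$ inputs.*

*Proof.* A *block* is a possibly empty sequence $B=(z_1,\ldots,z_k)$ of variables. Let $p(B)$ be the position of its first zero, with $p(B)=k+1$ if there is none. Let $\mathrm{odd}(B)=p(B)\bmod2$. For $k\ge1$, this is an NC function of $k$ inputs; up to negation and order, it is the ODD-MAX-BIT function of Beigel [11]. For $k=0$, it is the constant 1. Define the mutually exclusive conjunctions
$$
C_{z_j}=z_1\wedge\cdots\wedge z_{j-1}\wedge\overline{z_j}\wedge\overline{z_{j+1}}\quad(j<k),\qquad
C_{z_k}=z_1\wedge\cdots\wedge z_{k-1}\wedge\overline{z_k}.
$$

**Claim 4:** Suppose that the value $B'$ either equals $B$ or is obtained from $B$ by changing to 1 a variable $z_j$ with $C_{z_j}=1$. Then $B'$ and $\mathrm{odd}(B)$ determine $B$.

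**Proof of Claim 4:** If $z_j$ was changed, then $p(B)=j$ and $p(B')=j+1$. So a change occurred if and only if $\mathrm{odd}(B')\ne\mathrm{odd}(B)$, and in that case its position is $p(B')-1$.

We now arrange disjoint blocks in a tree. Each block $B$ has a *guard* $G_B$, which is a conjunction of $K-|B|$ literals on distinct variables from the proper ancestors of $B$. The root block $B_0$ has $K$ variables and the empty guard.

Each variable $u$ of a block $B$ has one child block $B_u$, which may be empty. Its guard $G_{B_u}$ consists of the literals of $G_B\wedge C_u$, padded to length $K-|B_u|$ with literals on further root variables. There are enough root variables for this padding because $|B_0|=K$. If $B=(z_1,\ldots,z_k)$ and $j<k$, then $G_B\wedge C_{z_j}$ has $K-k+j+1$ literals, so $B_{z_j}$ may have any size in $[0,k-j-1]$. The block $B_{z_k}$ is empty.

The check function is $\mathrm{odd}(B_0)$, and the main function of $u$ is
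$$
u\vee\big(G_{B_u}\wedge\mathrm{odd}(B_u)\big). \tag{5}
$$
The literal $\overline u$ occurs in $G_{B_u}$ and can be deleted from (5) without changing the function. After this deletion, $K$ distinct variables occur once each. Hence (5) has the form $u\vee g_u$ and is NC with exactly $K$ inputs.

To see that this is an encoder, note that a variable $u$ of $B$ is changed only if $G_B\wedge C_u=1$. We recover the blocks from the root downward. Claim 4 and the check function give $B_0$. Once the proper ancestors of $B_u$ are known, so is the value of $G_{B_u}$.

- If $G_{B_u}=0$, then no variable of $B_u$ was changed.
- If $G_{B_u}=1$, then $u=0$, so the main function of $u$ equals $\mathrm{odd}(B_u)$. Claim 4 then gives $B_u$.

It remains to count the variables. We show by induction on $k$ that a block of size $k$, together with its descendants, can contain any number of variables in $[k,F_{k+2}-1]$. This also implies that every number in $[0,F_{k+2}-1]$ is attained by a block of size at most $k$.

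The case $k=0$ is clear. For $k\ge1$, the child blocks have independently chosen sizes of at most $k-2,k-3,\ldots,0$. So we obtain every number from $k$ up to
$$
k+\sum_{i=0}^{k-2}(F_{i+2}-1)=k+(F_{k+2}-2)-(k-1)=F_{k+2}-1.
$$
Taking $k=K$ completes the proof. ∎

**Theorem 2.** *Let $K\ge2$, and let $r$ be a positive integer with*
$$
r(K+1)\le n\le r\min\{D,F_{K+2}\}.
$$
*Then there is a $K$-NC-BN with $n$ nodes and outdegrees at most $D$ that is observable with $r+1$ observation nodes.*

*Proof.* Write $n=n_1+\cdots+n_r$ with $K+1\le n_j\le\min\{D,F_{K+2}\}$. Take the encoders of Lemma 3 on disjoint sets of $n_j-1$ variables. Their union is an encoder with $r$ check functions, and a variable of the $j$-th part is an input of at most $n_j\le D$ functions. Now apply Lemma 2(ii). ∎

**Example 2.** For $K=3$, take the root block $(x_1,x_2,x_3)$ and give $x_1$ the child block $(x_4)$. This is the encoder of Example 1. For $5\mid n$, it yields a 3-NC-BN that is observable with $n/5+1$ observation nodes, compared with $\lceil n/3\rceil$ in [5]. For $K=10$ and $144\mid n$, Theorem 2 gives $n/144+1$, compared with $\lceil n/10\rceil$.

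Let $M(n,K,D)$ be the smallest $m$ such that some $K$-NC-BN with $n$ nodes and outdegrees at most $D$ is observable with $m$ observation nodes. Such BNs exist only if $D\ge K$, because the average outdegree is $K$.

**Theorem 3.** *If $K\ge3$, $K\le D\le F_{K+2}$ and $n\ge\max\{D,K^2\}$, then*
$$
\frac{n}{41D}\le M(n,K,D)\le\frac{6n}{D}.
$$
*If moreover $D>2K$, then $M(n,K,D)\le\lceil n/D\rceil+1$.*

*Proof.* The lower bound is Corollary 1.

Suppose that $D>2K$, and let $r=\lceil n/D\rceil$. If $r=1$, then $n=D\ge K+1$. If $r\ge2$, then $n\ge(r-1)(2K+1)+1\ge r(K+1)$. In both cases, Theorem 2 gives $M(n,K,D)\le r+1\le3n/D$.

Suppose that $D\le2K$. We use the BN from the proof of [5, Theorem 4],
$$
x_i(t+1)=x_{i+1}(t)\vee\bigwedge_{j\ne i+1}\overline{x_j(t)}\qquad(\text{indices modulo }K),
$$
which has $K$ nodes and is observable from $x_1$. Write $n=qK+n'$ with $K\le n'<2K$, and take $q$ copies of this BN. Arrange the other $n'$ nodes in a cycle, let each compute the AND of the $K$ consecutive nodes starting at itself, and observe all of them. All outdegrees equal $K$, and the number of observation nodes is
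$$
q+n'\le\frac nK+2K\le\frac{3n}{K}\le\frac{6n}{D}.
$$
∎

## 4 Boolean networks with canalyzing functions or general outputs

In this section, we show that relaxing the assumptions of Corollary 1 can save a further factor of order $K$. A *general output* is an arbitrary Boolean function of the current state, as in footnote 1 of [5].

**Proposition 1.** *Let $K=6k$ and $N=2k(4k+1)$, where $k\ge1$, and let $r\ge1$.*

*(i) There is a $K$-NC-BN with $n=rN$ nodes and all outdegrees equal to $K$ whose initial state is determined by the time series of $r+1\le 9n/(2K^2)+1$ general outputs.*

*(ii) There is a BN with $n=r(N+2)$ nodes, canalyzing functions of $K$ inputs and outdegrees at most $K+2$ that is observable with $2r+1\le9n/K^2+1$ observation nodes. All but $2r$ of its functions are NC.*

*Proof.* Take one variable $x_e$ for each of the $N$ edges of the complete graph on $\mathbb Z_{4k+1}$, and regard its two values as the two orientations of $e$. Let $Q_i$ be the conjunction of $4k$ literals stating that all edges at vertex $i$ point away from $i$. At most one $Q_i$ is true.

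We use the standard partition of the edges into the matchings
$$
R_i=\big\{\{i+d,i-d\}:d\in[1,2k]\big\},\qquad i\in\mathbb Z_{4k+1}.
$$
No edge of $R_i$ is incident with $i$. For $e\in R_i$, take the main function
$$
x_e\vee\Big(Q_i\wedge\bigwedge_{e'\in R_i\setminus\{e\}}\overline{x_{e'}}\Big),
$$
which is NC with $K$ inputs. If $e=\{j,j'\}\in R_i$, then $x_e$ is an input of exactly the $K$ functions belonging to $R_i\cup R_j\cup R_{j'}$.

These functions change an input only when some $Q_i$ is true and all variables of $R_i$ are 0. In that case, they change all of $R_i$ to 1, and $Q_i$ remains true. Since the $Q_i$ are mutually exclusive, two different inputs with the same image differ exactly on one set $R_i$.

Choose $e_0\in R_0$. Let $J$ consist of $R_0\setminus\{e_0\}$ and one edge from each other matching. Then $|J|=K-1$, and $J$ meets every $R_i$ in an odd number of edges. Hence the check function $a=\bigoplus_{e\in J}x_e$ gives an encoder. Applying Lemma 2(i) to the union of $r$ disjoint copies proves (i), since $N\ge2K^2/9$.

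For (ii), replace $a$ by the two canalyzing functions $x_{e_0}\vee a$ and $\overline{x_{e_0}}\vee a$. Each has $K$ inputs, and their conjunction is $a$. Now apply Lemma 2(ii) to the union of $r$ disjoint copies. ∎

**Remark 2.** The three general lower bounds in [5] use the entropy of $\mathbf x(1)$, the number of initial states with a common successor, and the number of fixed points. All three remain valid for general outputs. On the BN of Proposition 1(i), none of them therefore exceeds $9n/(2K^2)+1$, whereas Corollary 1 gives $n/(41K)$.

## 5 Conclusion

We showed that an observable BN consisting of NC functions reduces to constants and literals after fixing at most 41 variables per observation node. Together with a recursive construction, this gives the best case number $\Theta(n/D)$ of observation nodes for $K$-NC-BNs with outdegrees at most $D$, provided that $3\le K\le D\le F_{K+2}$ and $n\ge\max\{D,K^2\}$. Thus the bound $n/K$ of Sun, Ching and Akutsu can be improved by at most a constant factor at outdegree $K$. Beyond that, the possible improvement is proportional to $D/K$ throughout this range.

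Two questions remain. The first is the best constant in Theorem 1, which we have not tried to optimize. The second concerns $D>F_{K+2}$. Without any bound on the outdegree, the best case fraction of observation nodes for large $n$ lies between $1-\beta_K$ and $1/F_{K+2}+o(1)$, and we have not determined its exponential rate in $K$.
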